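# Early Finishers, Not Average Age: Near-Minimax Regret for Ill-Conditioned Semi-Asynchronous Online Optimization with Light-Tailed Computation Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server and $N$ devices track the minimizer of a weighted sum of smooth, strongly convex losses with condition number $\kappa$. The global loss changes by at most $\Delta$ per slot, and at most $K$ devices upload per slot. A job evaluates at most two gradients of an already observed local loss. It takes an independent random time with known distribution and cannot be aborted, and devices may be left idle. We bound the minimax time-averaged dynamic regret, in high dimension, over all aggregation rules and scheduling policies. For equal weights, a common distribution, and $\kappa\ge CN$ with $C$ a universal constant, the regret is $\Delta\tau^\star\sqrt\kappa$, where $\tau^\star$ is an explicit functional of the lower tail of the distribution. This holds up to logarithms and a straggler ratio, which is itself logarithmic for geometric times. For geometric times with completion probabilities $p_n$, weights $w_n$, and $\kappa\ge C/\min_n w_n$, the regret is $\Delta\sqrt\kappa\,(1+\max_n\sqrt{w_n}/p_n+\sum_n\sqrt{w_n}/K)$ up to logarithms. Hence, with equal weights, $K=N$, $\kappa\ge CN$, and mean time at least $\sqrt N$, geometric times give regret smaller by a factor $\Omega(\sqrt N/\log^2N)$ than constant times of the same mean, although their age of information is no smaller.**

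***Index Terms*—Online distributed optimization, semi-asynchronous aggregation, age of information, random computation times, minimax regret.**

## I. Introduction

In federated learning with streaming data, a server must follow a moving optimum using devices that take an unpredictable time to compute. Semi-asynchronous aggregation lets the server proceed with a few finished devices while the others keep working. The server must then decide whom to hear from and how to use what it hears.

Wang, Liang, Dong, Boudreau, and Afana [1] study this problem when a busy device finishes with some probability in each slot and at most $K$ devices can upload. They bound the regret of one aggregation rule by a quantity of order at least $\Delta\kappa^2$ times the largest age of information (AoI). They then schedule devices to keep the average AoI small. Their optimality guarantee concerns this surrogate, so it leaves the underlying question open: *What is the smallest regret that any aggregation rule and scheduling policy can achieve, and which feature of the computation times determines it?*

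The theory of fixed delays suggests the answer $\Delta\sqrt\kappa$ times the typical age. We show that this can be wrong by a factor of nearly $\sqrt N$. In a large system a few jobs finish far earlier than the rest, and these jobs can drive an accelerated method. Three difficulties must be overcome. 1) Early finishers are few and hold different data, so their gradients are noisy. 2) Late jobs cannot be aborted, so the available devices are not a fresh sample of the population. 3) A converse must cover adaptive scheduling and arbitrary randomized updates, using losses that drift slowly at every point.

Our results assume smooth, strongly convex losses, fixed weights, known distributions, jobs of at most two gradients, and a server that may leave devices idle. The contributions are the following.

- For equal weights, any common distribution with finite second moment, and $\kappa\ge CN$, we identify an *effective delay* $\tau^\star$. The minimax regret is $\Omega(\Delta\tau^\star\sqrt\kappa)$, and this is attained within a factor $O(\log N(\log N+\sigma))$, where $\sigma$ is the straggler ratio in (4) (Theorem 3).
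- For geometric times with arbitrary weights and completion probabilities, and $\kappa\ge C/\min_nw_n$, we determine the minimax regret within a factor $O(\log^3(1/\min_nw_n))$ for every $K$ (Theorem 4).
- One algorithm, Multi-Deadline Racing (MDR), attains both upper bounds. It runs races with deadlines at all dyadic scales. Its dispatch rule makes the winners exactly independent samples, even though late devices remain busy.
- The optimal average AoI does not determine the optimal regret. With equal weights, $K=N$, $\kappa\ge CN$, and mean time $s\ge\sqrt N$, replacing constant times by geometric times does not lower the AoI, but lowers the regret by a factor $\Omega(\sqrt N/\log^2N)$ (Corollary 1).

Section II reviews earlier work, and Section III gives the model. Section IV presents MDR with general upper and lower bounds. Section V evaluates these bounds, and Section VI concludes.

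## II. Related Work

### A. Age-Based Scheduling

AoI has been minimized under throughput constraints [2] and used to select devices in federated learning [3]. The policy in [1] extends this approach to devices whose readiness depends on past scheduling. We adopt the objective, drift condition, and upload limit of [1]. We fix the weights and the distributions, which [1] allows to vary. We do not impose its gradient-alignment assumption, so the local losses may be unrelated to each other.

### B. Optimization with Fixed and Random Delays

A constant delay multiplies the optimal accelerated complexity by that delay [4]. With fixed computation times and heterogeneous data, the slowest device's time multiplies $\sqrt\kappa$ [5], [6].

The closest work is by Glasgow and Wootters [7]. They consider distributed data with exponential times, and they observe that occasional short delays deepen the computation. With one loss per device, mean time $s$, and $\kappa\ge N$, their accelerated bound corresponds to time $\tilde O(s\sqrt\kappa/N^{1/4})$. They leave more general distributions for further study. Their jobs contain one gradient, and their devices never idle. Remark 2 compares the rates.

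For stochastic gradient methods, deadlines with aborted jobs appear in [8], delay quantiles in [9], and near-optimal synchronous methods under random times in [10]. To our knowledge, no earlier work gives nearly matching accelerated bounds for distributed data as a function of the computation-time distribution.

### C. Techniques Used in This Paper

Our update builds on negative momentum [11] and linear coupling [12]. Nested gradient differences appear in [13], and their binary-tree form in [14]. Finite sums with unequal smoothness are studied in [15]. Restarting under function variation is used in [16], and running an accelerated method on a frozen loss is used in [17].

Our hard function is a block version of the smoothed maximum in [18]–[20]. Direct sums of hard functions appear in [21], and depth arguments in [22]. The new ingredients are the effective delay, the dispatch rule, and the matching of deadlines to momentum scales.

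## III. Online Distributed Optimization with Random Computation Times

### A. Objective

There are $N\ge2$ devices with weights $w_n>0$ summing to one. Let $w_{\min}=\min_nw_n$. In slot $t$, device $n$ observes a loss $f_t^n:\mathbb R^d\to\mathbb R$. The global loss is $f_t=\sum_nw_nf_t^n$. The loss sequence is fixed in advance and unknown to the server.

**Assumption 1.** Every $f_t^n$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2.** For some $\Delta>0$, we have $|f_{t+1}(x)-f_t(x)|\le\Delta$ for all $x$ and $t$.

The server chooses $x_t$ at the start of slot $t$. Its time-averaged dynamic regret is

$$R=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[f_t(x_t)-\min f_t\big].\tag{1}$$

### B. Jobs and Device Scheduling

At the start of slot $t$, the server may give a *job* to each idle device. A job names a slot $t'\le t$ and at most two points. Its result consists of the values and gradients of $f_{t'}^n$ at those points.

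A job on device $n$ lasts a random number of slots, distributed as $S_n\in\{1,2,\dots\}$ with $\mathbb ES_n^2<\infty$. Durations are independent of each other and of everything known at dispatch. A job cannot be aborted. A constant per-slot completion probability $p_n$ in [1] corresponds to geometric $S_n$ with mean $1/p_n$.

The server sees which devices have finished. At the end of each slot, it selects at most $K\le N$ of them to upload. A device becomes idle only after uploading, and it stays idle until it receives another job.

An *algorithm* is any non-anticipative, possibly randomized, rule for choosing jobs, uploads, and decisions. It knows the weights, the distributions, and the problem constants. The *minimax regret* is

$$R^\star=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{losses}}\ R.\tag{2}$$

This class contains the protocol of [1], so our lower bounds apply to that protocol. Our upper bounds use three additional freedoms: two-point jobs, idling after an upload, and keeping one earlier loss at each device. Every upload in MDR is a single vector.

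### C. Effective Delay

We write $\|X\|_{\rm rms}=(\mathbb EX^2)^{1/2}$. The symbols $c$ and $C$ denote positive universal constants that may change between occurrences.

Suppose all $S_n$ have the distribution of $S$, with smallest median $\bar s$. Define

$$A=\max\Big\{\bar s,\frac NK\Big\},\qquad M(\delta)=\frac{N\delta}{A}\,\mathbb P(S<\delta).\tag{3}$$

The system can start about $N/A$ jobs per slot. Thus $M(\delta)$ is roughly the number of jobs that start in a window of length $\delta$ and last less than $\delta$. The *effective delay* and the *straggler ratio* are

$$\tau^\star=\sup_{0<\delta\le A}\frac{\delta}{\sqrt{1+M(\delta)}},\qquad \sigma=\frac{\|\max_{n}S_n\|_{\rm rms}}{A},\tag{4}$$

where the $S_n$ are independent. Taking $\delta=1$ and $\delta=A$ gives

$$\tau^\star\ge\max\big\{1,\ A/\sqrt{1+N}\big\}.\tag{5}$$

## IV. Multi-Deadline Racing and Its Performance

### A. The MDR Algorithm

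MDR takes an integer $\theta\ge1$ and integers $J_n\ge0$ satisfying

$$\mathbb P(S_n\le2^j\theta)\ge w_n2^{\,j+J_n-1}\qquad\text{for all }n\text{ and }0\le j<J_n.\tag{6}$$

Section V shows how to choose them. Set

$$J=\max\{1,\max_nJ_n\},\quad\Gamma=1+2J^2,\quad\eta=(\mu L\Gamma)^{-1/2},\quad a=\eta L,\quad Q=\lceil4\sqrt{\kappa\Gamma}\rceil.$$

MDR proceeds in *runs*. A run freezes the losses $f^n$ of its first slot, with $f=\sum_nw_nf^n$, and produces query points $u_0,\dots,u_{Q-1}$.

For a step $k\ge1$, let $\nu(k)$ be the largest $j$ such that $2^j$ divides $k$. Put

$$k^-=k-2^{\nu(k)},\qquad I_k=\{k,\dots,k+2^{\nu(k)}-1\},$$

and let $\nu(0)=\infty$. At step $k$, device $n$ is *refreshed* if $J_n\le\nu(k)$, and it enters a *race* otherwise. Its *cycle* lasts from one refresh to the next, or to the end of the run.

*Refresh.* The server waits for any outstanding job of the device, has it uploaded, and discards it. It then obtains $\nabla f^n(u_k)$ through a new job and sets a scalar $\pi_n$ to $1$.

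*Race.* With $j=\nu(k)$, define

$$F_k^n=\mathbb P(S_n\le2^j\theta),\qquad\rho_k^n=\frac{w_n2^j}{J},\qquad m_k^n=1-(1-\rho_k^n)^{2^j}.$$

By (6), $\rho_k^n\le1$. A device is *overdue* if it has missed a deadline in its current cycle. A device that is not overdue receives, with probability $m_k^n/(F_k^n\pi_n)$, the job of computing

$$d_k^n=\nabla f^n(u_k)-\nabla f^n(u_{k^-}).$$

It *wins* if it finishes within the deadline of $2^j\theta$ slots. The winners upload after the deadline. For every device in the race, whether or not it received a job, the server sets

$$\pi_n\leftarrow\begin{cases}1,&\text{if device $n$ won},\\[1mm] \dfrac{\pi_n-m_k^n/F_k^n}{1-m_k^n},&\text{otherwise}.\end{cases}\tag{7}$$

For a winner, the server draws $(\xi_{k,i}^n)_{i\in I_k}$ as independent Bernoulli$(\rho_k^n)$ variables conditioned on not all being zero. For every other device in the race, these variables are zero.

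*Aggregation.* Let $k_n(i)=2^{J_n}\lfloor i/2^{J_n}\rfloor$ be the latest refresh of device $n$ up to step $i$. The server computes

$$g_i=\sum_nw_n\bigg[\nabla f^n(u_{k_n(i)})+\sum_{k:\ i\in I_k,\ \nu(k)<J_n}\frac{\xi_{k,i}^n}{\rho_k^n}\,d_k^n\bigg],\tag{8}$$

$$y_i=u_i-g_i/L,\qquad z_{i+1}=z_i-\eta g_i.\tag{9}$$

For $k\ge1$, the query point $u_k$ is the convex combination defined by

$$u_k-z_k=a(y_{k-1}-u_k)+2Ja\sum_{0\le j<J:\ 2^j\mid k}(u_{k-2^j}-u_k).\tag{10}$$

**Algorithm 1** MDR: one run from $u_0$, with all devices initially idle

1. Freeze the current losses and set $z_0=u_0$.
2. For $k=0,\dots,Q-1$:
   - If $k\ge1$, compute $u_k$ from (10).
   - Hold the race among the devices with $J_n>\nu(k)$, if there are any.
   - Refresh the other devices in parallel.
   - Compute $g_k$, $y_k$, and $z_{k+1}$ from (8) and (9).
3. Wait for all outstanding jobs, have them uploaded, and discard them.
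4. Return $\bar u=Q^{-1}\sum_{k<Q}u_k$.

Throughout a run, the server's decision $x_t$ is the starting point of that run. The next run starts from the returned point.

### B. Independent Samples without Aborting Jobs

Given everything the server knows, an overdue device cannot win, so the winners are a biased sample. However, the iterates depend only on the variables $\xi$, and not on why a device failed to win. The update (7) exploits this fact.

**Lemma 1.** Under (6), the dispatch probabilities are at most one. Each device receives at most one race job per cycle in expectation. The win indicators are independent Bernoulli$(m_k^n)$ variables, and the $\xi_{k,i}^n$ are independent Bernoulli$(\rho_k^n)$ variables.

*Proof:* Different devices and cycles use independent durations and coins. We therefore fix one device and one cycle, and drop the superscript $n$.

The cycle has at most $2^{J_n-j-1}$ races with $\nu(k)=j$, and each has $m_k\le w_n4^j/J$. By (6),

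$$\sum_k\frac{m_k}{F_k}\le\sum_{j<J_n}2^{J_n-j-1}\,\frac{w_n4^j/J}{w_n2^{j+J_n-1}}=\frac{J_n}{J}\le1.\tag{11}$$

Let $\pi(k)$ be the value of $\pi_n$ before race $k$. Induction using (7) and (11) gives

$$\pi(k)\ge1-\sum_{k'<k}\frac{m_{k'}}{F_{k'}}\ge\frac{m_k}{F_k}.$$

Hence the dispatch probability is well defined and at most one.

We claim that $\pi(k)$ is the probability that the device is not overdue, conditioned only on its earlier win indicators. This holds at the start of the cycle. Suppose it holds before race $k$. Under the same conditioning, the device receives a job with probability $m_k/F_k$, and it wins with probability $m_k$. A winner is not overdue. A device neither wins nor ends up overdue exactly when it was not overdue and received no job, which has probability $\pi(k)-m_k/F_k$. Bayes' rule now gives (7), proving the claim.

The conditional win probability is thus the constant $m_k$, so the win indicators are independent. By (11), the expected number of race jobs is at most one.

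Finally, $m_k$ is the probability that $2^{\nu(k)}$ independent Bernoulli$(\rho_k)$ variables are not all zero. Hence the $\xi_{k,i}$ have the stated joint distribution. ∎

### C. Bound on the Error of One Run

**Lemma 2.** Under Assumption 1 and (6), a run satisfies

$$\mathbb E[f(\bar u)-\min f]\le\tfrac12[f(u_0)-\min f].$$

*Proof:* Let $x^\star$ minimize $f$. Write $e_0=f(u_0)-f(x^\star)$ and $\nabla_k=\nabla f(u_k)$.

***Step 1: Variance.*** Repeatedly delete the lowest nonzero binary digit of $i$ until $k_n(i)$ is reached. Before reaching it, this procedure visits exactly the steps $k$ with $i\in I_k$ and $\nu(k)<J_n$. Hence

$$\nabla f^n(u_i)=\nabla f^n(u_{k_n(i)})+\sum_{k:\ i\in I_k,\ \nu(k)<J_n}d_k^n.$$

The variables $\xi_{k,i'}^n$ with $i'<i$ determine $u_0,\dots,u_i$ and $z_i$. By Lemma 1, $g_i$ has conditional mean $\nabla_i$ given these variables. Let $V_i$ be the conditional expectation of $\|g_i-\nabla_i\|^2$, and set

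$$D_k=f(u_{k^-})-f(u_k)-\langle\nabla_k,u_{k^-}-u_k\rangle.$$

Every convex $L$-smooth function $\phi$ satisfies

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L[\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle].$$

Thus $\sum_nw_n\|d_k^n\|^2\le2LD_k$. By independence, and since $w_n^2/\rho_k^n=J2^{-\nu(k)}w_n$,

$$V_i\le2LJ\sum_{k:\ i\in I_k,\ \nu(k)<J}2^{-\nu(k)}D_k.$$

Since $|I_k|=2^{\nu(k)}$, summing over $i$ gives

$$\eta\sum_{i<Q}V_i\le2Ja\sum_{1\le k<Q:\ \nu(k)<J}D_k.\tag{12}$$

***Step 2: One step.*** By convexity,

$$f(u_k)-f(x^\star)\le\langle\nabla_k,z_k-x^\star\rangle+\langle\nabla_k,u_k-z_k\rangle.$$

Smoothness gives $\mathbb Ef(y_k)\le\mathbb E[f(u_k)-(\|\nabla_k\|^2-V_k)/(2L)]$. Expanding $\|z_{k+1}-x^\star\|^2$ and using this inequality, we obtain

$$\mathbb E\langle\nabla_k,z_k-x^\star\rangle\le\mathbb E\Big[\frac{\|z_k-x^\star\|^2-\|z_{k+1}-x^\star\|^2}{2\eta}+a\big(f(u_k)-f(y_k)\big)+\eta V_k\Big].\tag{13}$$

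The second inner product vanishes for $k=0$. For $k\ge1$, apply convexity to each term of (10), keeping the remainder of the term $j=\nu(k)$ when it is present:

$$\begin{aligned}\langle\nabla_k,u_k-z_k\rangle\le{}&a\big(f(y_{k-1})-f(u_k)\big)+2Ja\sum_{j<J:\ 2^j\mid k}\big(f(u_{k-2^j})-f(u_k)\big)\\&-2JaD_k\mathbf 1\{\nu(k)<J\}.\end{aligned}\tag{14}$$

***Step 3: Summation.*** Sum (13) and (14) over $k$. By (12), the terms $D_k$ cancel the variances. The terms with coefficient $a$ telescope to $a(f(u_0)-f(y_{Q-1}))\le ae_0$. For each $j<J$, the terms with coefficient $2Ja$ telescope along the multiples of $2^j$ to at most $2Jae_0$. Since $\|u_0-x^\star\|^2\le2e_0/\mu$,

$$Q\,\mathbb E[f(\bar u)-f(x^\star)]\le\Big(\frac1{\eta\mu}+\eta L\Gamma\Big)e_0=2\sqrt{\kappa\Gamma}\,e_0.$$

The choice of $Q$ completes the proof. ∎

### D. Upper Bound on Regret

Let $H_l=\|\max_{n:J_n=l}S_n\|_{\rm rms}$, with $H_l=0$ if no device has $J_n=l$. Define

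$$B=Q\bigg[J\theta+3+\frac8K\sum_n2^{-J_n}+4\sum_{l=0}^J2^{-l}H_l\bigg].\tag{15}$$

**Lemma 3.** If (6) holds and $\kappa\ge1/w_{\min}$, the duration of a run has root mean square at most $B$.

*Proof:* See Appendix A.

We complete the definition of MDR by letting the server wait, if necessary, so that each run lasts at least $\lceil B\rceil$ slots.

**Theorem 1.** Suppose Assumptions 1 and 2 and condition (6) hold, and $\kappa\ge1/w_{\min}$. Then MDR has regret $R\le14\Delta B$. If the losses are fixed, $r$ runs reduce the expected error by a factor $2^r$ in expected time at most $3Br$.

*Proof:* The run durations $Y_r$ depend only on job durations and coins, so they are i.i.d. By Lemma 3, $\mathbb EY\ge B$ and $\mathbb EY^2\le5B^2$. The claim for fixed losses follows from Lemma 2.

Let run $r$ begin in slot $t_r$, and let $e_r$ be the error of its starting point for $f_{t_r}$. By Assumption 2, the error of a fixed point changes by at most $2\Delta$ per slot. The run therefore incurs total regret at most $Y_re_r+\Delta Y_r^2$. Lemma 2 also gives

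$$\mathbb E[e_{r+1}\mid\text{history before run }r]\le\tfrac12e_r+2\Delta\mathbb EY.$$

Fix $T$, and put $\chi_r=\mathbf 1\{t_r\le T\}$ and $n_T=\sum_r\mathbb E\chi_r$. Multiply the last inequality by $\chi_r$, use $\chi_{r+1}\le\chi_r$, and sum over $r$. This gives

$$\sum_r\mathbb E[\chi_re_r]\le2e_1+4\Delta n_T\mathbb EY.$$

Since $Y_r$ is independent of $(\chi_r,e_r)$, the expected regret accumulated by slot $T$ is at most

$$2e_1\mathbb EY+\Delta n_T\big[4(\mathbb EY)^2+\mathbb EY^2\big].$$

The elementary renewal theorem gives $n_T/T\to1/\mathbb EY$. Hence $R\le(4\sqrt5+5)\Delta B\le14\Delta B$. ∎

### E. Lower Bound on Regret via Chains of Jobs

Fix a set of devices and a window of consecutive slots. A *chain* is a sequence of jobs on these devices, all dispatched and uploaded in the window, in which each job is dispatched after its predecessor is uploaded. The next theorem reduces lower bounds on regret to counting the jobs in chains.

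**Theorem 2.** Let $\mathcal G_1,\dots,\mathcal G_P$ be disjoint sets of devices with total weights $W_b$, and suppose $\ell_b=\lfloor\sqrt{W_b\kappa}/18\rfloor\ge1$ for all $b$. Let $\Lambda_b$ be the length of the longest chain on $\mathcal G_b$ in a window of $T_0\ge1$ slots. Suppose that every non-anticipative dispatch and upload rule satisfies, in every such window,

$$\mathbb E\sum_b\Lambda_b\le\frac14\sum_b\ell_b.\tag{16}$$

Then, over losses satisfying Assumptions 1 and 2, $R^\star\ge c\Delta T_0$.

*Proof:* See Appendix B.

## V. Application to Computation-Time Distributions

### A. An Arbitrary Common Distribution

**Theorem 3.** In the model of Section III, suppose $w_n=1/N$, all devices share one computation-time distribution, and $\kappa\ge CN$. Then

$$c\,\Delta\tau^\star\sqrt\kappa\ \le\ R^\star\ \le\ C\,\Delta\tau^\star\sqrt\kappa\,\log N\,(\log N+\sigma).\tag{17}$$

MDR attains the upper bound.

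*Proof:* ***Upper bound.*** Set $\theta=\lceil2\tau^\star\rceil\le3\tau^\star$. Let every $J_n$ equal $J_0$, the number of integers $j\ge0$ with $2^j\theta\le A$.

For $j<J_0$ and $\delta=2^j\theta$, definition (4) gives $M(\delta)\ge(\delta/\tau^\star)^2-1\ge4^j$. Also, $A/\delta\ge2^{J_0-1-j}$. Therefore

$$\mathbb P(S\le\delta)\ge\frac{M(\delta)A}{N\delta}\ge\frac{2^{j+J_0-1}}N,$$

which is (6).

By (5), $J=O(\log N)$. The definition of $J_0$ gives $2^{-J_0}<\theta/A$. Using $N/K\le A$ and $H_{J_0}=\sigma A$ in (15), we get $B=O(J\sqrt\kappa\,\theta(J+\sigma))$. Theorem 1 now gives the upper bound.

***Lower bound.*** Choose $\delta\le A$ with $\delta/\sqrt{1+M(\delta)}\ge\tau^\star/2$. Let $P=\max\{1,\lceil M(\delta)\rceil\}$, so that $P\le\min\{N,1+M(\delta)\}$. Form $P$ groups of $\lfloor N/P\rfloor$ devices. Each has weight at least $1/(2P)$, so the common value $\ell$ of the $\ell_b$ is at least $c\sqrt{\kappa/P}$.

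Set $T_0=\lfloor\delta\ell/20\rfloor$. We have $\delta\ell\ge c\tau^\star\sqrt\kappa$. By (5), if $C$ is large enough, then $T_0\ge A$ and $T_0\ge c\tau^\star\sqrt\kappa$.

Let $Z$ be the number of jobs dispatched in a window of $T_0$ slots. The upload limit gives $Z\le N+KT_0$. Moreover, each device starts at most $1+T_0/\bar s$ jobs of duration at least $\bar s$. Every dispatched job has such a duration with conditional probability at least $1/2$, so $\mathbb EZ\le2N(1+T_0/\bar s)$. Together, these bounds give $\mathbb EZ\le4NT_0/A$.

The jobs of a chain occupy disjoint slots, so at most $T_0/\delta$ of them last $\delta$ or longer. Over all groups, the expected number of shorter jobs is at most $\mathbb P(S<\delta)\,\mathbb EZ$. Hence

$$\mathbb E\sum_b\Lambda_b\le\frac{T_0}{\delta}\big(P+4M(\delta)\big)\le\frac{5PT_0}\delta\le\frac{P\ell}4.$$

Theorem 2 completes the proof. ∎

Table I evaluates $\tau^\star$ for $K=N$. Here $G$ and $G'$ are independent geometric variables with mean $s$, and $s_0\ge0$ is an integer. In every row $\sigma=O(\log N)$, so (17) is tight within a factor $O(\log^2N)$.

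**TABLE I: Effective Delay up to Universal Constants**

| Job duration $S$ | $\tau^\star$ |
|---|---|
| Constant $s$ | $s$ |
| $G$ | $1+s/\sqrt N$ |
| $s_0+G$ | $1+s_0+s/\sqrt N$ |
| $G+G'$ | $1+s/N^{1/3}$ |

In the first row, $M$ vanishes on $(0,A]$. For $3\le\delta\le A$, the function $M(\delta)$ has order $N(\delta/s)^2$ in the second row and $N(\delta/s)^3$ in the fourth. In the third row, it vanishes up to $s_0+1$ and has order $N(\delta/s)^2$ on $[2s_0+2,A]$. Substituting into (4) and using (5) gives the entries. The third row shows that a fixed latency is paid in full, whereas a geometric latency is divided by $\sqrt N$.

### B. Heterogeneous Weights and Completion Probabilities

**Theorem 4.** In the model of Section III, suppose $S_n$ is geometric with mean $1/p_n$, and $\kappa\ge C/w_{\min}$. Let

$$\tau_{\rm geo}=1+\max_n\frac{\sqrt{w_n}}{p_n}+\frac1K\sum_n\sqrt{w_n}.$$

Then

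$$c\,\Delta\tau_{\rm geo}\sqrt\kappa\ \le\ R^\star\ \le\ C\,\Delta\tau_{\rm geo}\sqrt\kappa\,\log^3(1/w_{\min}).\tag{18}$$

MDR attains the upper bound.

*Proof:* ***Upper bound.*** Set $\theta=\lceil\tau_{\rm geo}\rceil$ and $J_n=\lfloor\log_2(1/\sqrt{w_n})\rfloor$. For $j<J_n$,

$$w_n2^{j+J_n-1}\le\tfrac12\,2^j\sqrt{w_n}\le\tfrac12\min\{1,2^j\theta p_n\}\le1-e^{-2^j\theta p_n}\le\mathbb P(S_n\le2^j\theta),$$

so (6) holds. Also, $2^{-J_n}\le2\sqrt{w_n}$.

If $J_n=l$, then $1/p_n\le2^{l+1}\theta$. The variable $S_n$ is stochastically dominated by $1+X_n/p_n$, where the $X_n$ are independent unit exponentials. Since $\|\max_nX_n\|_{\rm rms}\le\ln N+3$, we obtain $H_l\le2^{l+1}\theta(\ln N+4)$.

Thus $B=O(\sqrt\kappa\,\theta J^2\log N)$. Both $J$ and $\log N$ are $O(\log(1/w_{\min}))$, so Theorem 1 gives the upper bound.

***Lower bound.*** We apply Theorem 2 three times. For $C$ large enough, every $\ell_b$ below is at least $4$ and has order $\sqrt{W_b\kappa}$.

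1. Take one group containing all devices. Then $\Lambda_1\le T_0$, so (16) holds with $T_0=\lfloor\ell_1/4\rfloor\ge c\sqrt\kappa$.
2. Take the single group $\{n\}$. Then $\mathbb E\Lambda_1\le p_nT_0$, so (16) holds with $T_0=\lfloor\ell_1/(4p_n)\rfloor\ge c\sqrt{w_n\kappa}/p_n$.
3. Take all $N$ singletons. Then $\sum_b\Lambda_b\le KT_0$, so (16) holds with $T_0=\lfloor\sum_b\ell_b/(4K)\rfloor\ge c\sqrt\kappa\sum_n\sqrt{w_n}/K$. Here $T_0\ge1$ because $K\le N$.

The largest of these values is at least $c\tau_{\rm geo}\sqrt\kappa$. ∎

**Remark 1.** *(Scheduling Rule)* The three terms of $\tau_{\rm geo}$ come from the slot length, the bottleneck device, and the uplink. MDR refreshes device $n$ about once every $1/\sqrt{w_n}$ steps. A slow device matters only through $\sqrt{w_n}/p_n$, although its age is of order at least $1/p_n$.

### C. Comparison with Age of Information

As in [1], the AoI of a device increases by one in each slot and resets to one after an upload.

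**Corollary 1.** Let $w_n=1/N$, $K=N$, and $\kappa\ge CN$, and let $s\ge\sqrt N$ be an integer. Compare a system whose jobs last exactly $s$ slots with one whose job durations are geometric with mean $s$. The optimal time-averaged AoI of the second system is at least that of the first. Nevertheless,

$$\frac{R^\star_{\rm constant}}{R^\star_{\rm geometric}}\ge\frac{c\sqrt N}{\log^2N}.$$

*Proof:* The regret ratio follows from Theorem 3 and Table I. In the first system, immediate upload and restart give average AoI $(s+1)/2$.

An age process with $U$ resets in $T$ slots has time average at least $\frac12(1+T/(U+1))$ [1, Eq. (79)]. In the second system, $\mathbb EU\le T/s$ for each device. By Jensen's inequality, its limiting average AoI is at least $(s+1)/2$. ∎

**Remark 2.** *(Comparison with Earlier Rates)* Take fixed losses and the other parameters of Corollary 1. Synchronous acceleration halves the error in time $\tilde O(s\sqrt\kappa)$. For exponential times, [7] gives $\tilde O(s\sqrt\kappa/N^{1/4})$.

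For geometric job durations, MDR takes expected time $\tilde O(s\sqrt{\kappa/N})$. In this time the devices complete $\tilde O(\sqrt{N\kappa})$ jobs in expectation. This matches, up to logarithms, the optimal number of gradient evaluations without any delay [11], [21].

If each of the two gradients in a job is instead charged its own independent geometric time, the last row of Table I gives $\tilde O(s\sqrt\kappa/N^{1/3})$. Thus the improvement persists when every gradient is paid for separately.

## VI. Conclusions

We have determined, up to logarithms, the minimax regret of ill-conditioned semi-asynchronous online optimization in two settings. The first has equal weights and a common computation-time distribution with polylogarithmic straggler ratio. The second has geometric times with arbitrary weights and completion probabilities. In both, the regret is governed by how often jobs finish early, and it can be polynomially smaller than the average age suggests.

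We have not determined the exact logarithmic factors, the effect of heavy tails, or the optimal rate when each job is restricted to one gradient. MDR also requires the distributions to be known and constant over time.

## Appendix A
## Proof of Lemma 3

If $J_n\ge1$, then (6) with $j=J_n-1$ gives $2^{J_n}\le2/\sqrt{w_n}$. Hence $2^{J_n}\le2\sqrt\kappa\le Q$ for every $n$. Device $n$ therefore has $\lceil Q2^{-J_n}\rceil\le2Q2^{-J_n}$ cycles. Let $U\le2Q\sum_n2^{-J_n}$ be the total number of cycles. We bound three contributions to the duration and add them by Minkowski's inequality.

***Deadlines.*** At most $Q/2^j$ steps have $\nu(k)=j$. The deadlines thus take at most $J\theta Q$ slots.

***Uploads.*** There are at most $3Q$ batches of uploads, and a batch of size $b$ takes at most $1+b/K$ slots. Refreshes and discarded jobs account for at most $2U$ uploads. By Lemma 1 and (11), the number of wins is a sum of independent Bernoulli variables with mean at most $U$. Its root mean square is at most $\sqrt{U^2+U}\le2U$. Uploads therefore contribute at most $3Q+4U/K$.

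***Waiting.*** Consider one cycle of the devices with $J_n=l$. The wait for their refresh jobs has root mean square at most $H_l$.

Each device receives at most one race job in expectation, and a job's duration is independent of its dispatch. By a union bound, the longest race job of device $n$ in this cycle exceeds $x$ with probability at most $\mathbb P(S_n>x)$. These longest durations are independent across devices. Hence the wait for the overdue jobs of this cycle also has root mean square at most $H_l$.

Summing over cycles and over $l$ gives at most $4Q\sum_l2^{-l}H_l$. The three contributions add up to at most $B$. ∎

## Appendix B
## Proof of Theorem 2

***Step 1: A function revealed one block at a time.*** Fix $\ell\ge1$ and unit vectors $v_1,\dots,v_\ell\in\mathbb R^{d_0}$. Put $\gamma=1/(8\ell)$ and $\lambda=\gamma/10$. For $x=(x_1,\dots,x_\ell)$ with blocks $x_i\in\mathbb R^{d_0}$, define

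$$h(x)=\max_{i\le\ell}\max\big\{\langle v_i,x_i\rangle-i\gamma,\ 2\|x_i\|-3\big\},\qquad\tilde h(x)=\min_y\Big[h(y)+\frac{\|x-y\|^2}{2\lambda}\Big].$$

The function $h$ is convex and $2$-Lipschitz. Hence its Moreau envelope $\tilde h$ is convex and $(1/\lambda)$-smooth, and $h-2\lambda\le\tilde h\le h$. The minimizing $y$ lies within $2\lambda$ of $x$.

Let $h_i$ be $h$ with the linear terms of index above $i$ removed, and let $\tilde h_i$ be its envelope. Call $x$ *blind* to $v_i$ if $\|x_i\|\ge4$ or $|\langle v_i,x_i\rangle|\le\gamma/4$. We need four properties.

(a) *Changing the unit vectors changes $\tilde h$ by at most $6$ at every point.* If $\|x_i\|\ge3$, the $i$th linear term is dominated by the $i$th norm term. Otherwise, the linear term changes by at most $6$. Taking envelopes preserves this bound.

(b) *We have $\tilde h(-v_1,\dots,-v_\ell)\le-1$.* This follows from $\tilde h\le h$.

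(c) *If $x$ is blind to $v_\ell$, then $\tilde h(x)\ge-1/4$.* Indeed, $\tilde h(x)\ge-\ell\gamma-\gamma/4-2\lambda$.

(d) *If $x$ is blind to $v_i,\dots,v_\ell$, then $\tilde h=\tilde h_i$ near $x$.* Let $\|y-x\|\le\gamma/4$. For each $l\ge i$, either $\|y_l\|\ge3$ or $|\langle v_l,y_l\rangle|\le\gamma/2$. Taking $l=i$ shows that $h_i(y)\ge-i\gamma-\gamma/2$. Each removed linear term is at most its own norm term or at most $-i\gamma-\gamma/2$. Hence $h(y)=h_i(y)$. Since $2\lambda<\gamma/4$, the envelopes agree in a neighborhood of $x$.

***Step 2: The losses.*** Give group $b$ its own coordinates $x^{(b)}$ and its own function $\tilde h^{(b)}$, with $\ell=\ell_b$ and independent uniform unit vectors $v_{b,i}$. Set

$$\varepsilon=\frac{\Delta T_0}6,\qquad\alpha=\frac{\varepsilon}{\sum_b\ell_b},\qquad\beta^2=\frac{\alpha}{2\mu}.$$

For $n\in\mathcal G_b$, let

$$\phi^n(x)=\frac\mu2\|x\|^2+\frac{\alpha\ell_b}{W_b}\,\tilde h^{(b)}\big(x^{(b)}/\beta\big).$$

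Devices outside the groups receive only the quadratic term. Each $\phi^n$ is $\mu$-strongly convex. Its smoothness constant is at most

$$\mu+\frac{160\mu\ell_b^2}{W_b}\le\mu+\frac{160}{324}L\le L,$$

because $\ell_b\ge1$ forces $\kappa\ge324$.

The function $\phi=\sum_nw_n\phi^n$ separates over the groups. By (b), the part belonging to group $b$ has minimum at most $\alpha\ell_b/4-\alpha\ell_b$. From now on, blindness refers to the rescaled point $x^{(b)}/\beta$. By (c),

$$\phi(x)-\min\phi\ge\frac\alpha2\sum_{b:\ x\text{ blind to }v_{b,\ell_b}}\ell_b.\tag{19}$$

Draw independent copies $\phi_0,\phi_1,\dots$ of this instance. In slot $t=(q-1)T_0+i$, with $q\ge1$ and $1\le i\le T_0$, set

$$f_t^n=(1-i/T_0)\,\phi_{q-1}^n+(i/T_0)\,\phi_q^n.$$

Assumption 1 holds. By (a), $|\phi_q-\phi_{q-1}|\le6\varepsilon$ everywhere, so Assumption 2 holds as well.

***Step 3: Information advances only along chains.*** Fix an algorithm and the $q$th window. Jobs dispatched before this window do not involve $\phi_q$.

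Give each job dispatched to $\mathcal G_b$ in the window a *rank*. It is one plus the largest rank among such jobs already uploaded, or one if there are none. The largest rank uploaded by the end of the window is $\Lambda_b$.

Consider a modified execution with the same randomness. In it, a job of rank $i$ on $\mathcal G_b$ is answered with $\tilde h^{(b)}$ in $\phi_q^n$ replaced by $\tilde h^{(b)}_{\min\{i,\ell_b\}}$.

Fix a vector $v_{b,l}$ of $\phi_q$. Until a job of rank at least $l$ is uploaded from $\mathcal G_b$, the server's actions in the modified execution are functions of randomness independent of $v_{b,l}$. By Chebyshev's inequality, any point chosen before that time fails to be blind to $v_{b,l}$ with probability at most $256/(d_0\gamma_b^2)$, where $\gamma_b=1/(8\ell_b)$.

The window contains at most $(2N+1)T_0$ query points and decisions. Choose $d_0$ so large that the union of these failures, over all points and all $(b,l)$, has probability at most $1/4$. This choice does not depend on the algorithm or on $q$.

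Suppose no failure occurs. Then the points of every job of rank $i$ on $\mathcal G_b$ are blind to all $v_{b,l}$ with $l\ge i$. By (d), its modified answer is the true answer. By induction over slots, the two executions coincide through the window. Moreover, whenever $\Lambda_b<\ell_b$, every decision in the window is blind to $v_{b,\ell_b}$.

***Step 4: Regret.*** The modified execution is non-anticipative, so (16) applies to it. By Markov's inequality, $\sum_b\Lambda_b\le\frac12\sum_b\ell_b$ with probability at least $1/2$. In that case,

$$\sum_{b:\ \Lambda_b<\ell_b}\ell_b\ge\sum_b(\ell_b-\Lambda_b)\ge\frac12\sum_b\ell_b.$$

Combine this with Step 3 and (19). With probability at least $1/4$, every decision of the true execution in the window satisfies $\phi_q(x_t)-\min\phi_q\ge\varepsilon/4$.

At least $T_0/96$ slots of the window have $i\ge95T_0/96$. In those slots, $|f_t-\phi_q|\le\varepsilon/16$ everywhere, and hence $f_t(x_t)-\min f_t\ge\varepsilon/8$ on the event above.

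Truncate the regret of each slot at $\varepsilon/8$. Its expected average over every window is then at least $\varepsilon/3072$. The truncated averages are bounded, so the reverse Fatou lemma applies to the expectation over $(\phi_q)_{q\ge0}$. It yields a fixed loss sequence with $R\ge\varepsilon/3072=\Delta T_0/18432$. ∎
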